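# Stationary linear algorithms for distributed optimization: the optimal rate without oscillation and the storage cost of damping

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Cheng, Yu and Zheng recently observed that their implicit gradient-tracking algorithm oscillates, and that averaging before projecting suppresses the oscillation in simulation. This paper determines what the absence of oscillation costs. The local objectives have condition number $\kappa>1$, and the weight matrix is symmetric positive semidefinite with inverse spectral gap at most $\chi$. We consider stationary linear algorithms that make one exchange per iteration and whose coefficients depend on the network only through $\chi$. If all closed-loop modes on unconstrained quadratic problems are real and nonnegative, the worst-case convergence factor is at least $1-1/(\kappa\chi)$, whatever the storage. With suitable step-sizes, the averaged algorithm attains this factor exactly with two stored vectors. It keeps such modes under a common convex constraint whenever the gradients and the projection are differentiable at the fixed point. If the modes need only have a fixed damping ratio $\cos\theta>0$, the optimal cost on quadratic problems is $\Theta((\kappa\chi)^{1-\theta/\pi})$ iterations per digit. At that damping ratio, and with boundedly many vectors per message, $\Theta(\log(\kappa\chi))$ stored vectors are necessary and sufficient to improve on $\kappa\chi$ by a factor $(\kappa\chi)^{\nu}$, for each fixed $0<\nu<\theta/\pi$.

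**Keywords** distributed optimization, linear convergence, oscillation, information storage, lower bound

## 1 Introduction

In distributed optimization, agents minimize the average of their private objectives by exchanging vectors with their neighbors. Early subgradient schemes converge sublinearly [1]. For smooth and strongly convex objectives, linear convergence was later obtained by EXTRA [2], gradient tracking [3, 4] and NIDS [5], and was extended to a common constraint or regularizer in [6, 7]. These linearly convergent algorithms are stationary: they repeat one update with constant coefficients.

Their speed depends on the condition number $\kappa$ and the inverse spectral gap $\chi$. NIDS needs $O(\kappa+\chi)$ iterations per digit of accuracy, and the optimal number of exchanges per digit has order $\sqrt{\kappa\chi}$ [8, 9]. A stationary method with one gradient per iteration needs at least two stored vectors per agent [10]. Frequency-domain analyses of rates are given in [11, 12]. These rate results concern the moduli of the closed-loop modes, whereas oscillation depends on their arguments.

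Recently, Liu et al. [13] proposed DCOAIGT, a two-vector algorithm that combines implicit gradient tracking with an indirect projection. They proved linear convergence under a condition that forces $\kappa<3/2$. In simulation they found oscillations, which disappeared when the agents averaged before projecting. This raises a question that, to our knowledge, has not been studied. *How fast can a distributed algorithm converge if it must not oscillate, and does more storage help?*

For one agent, the link between momentum and oscillation is familiar [14]. Locating the modes is then a gain-margin problem, which is solved by conformal mapping [15, 16]; see [17] for the related problem of averaging. Studying optimization and averaging separately cannot give a lower bound above the order $\max\{\kappa,\chi\}$, since gradient descent and plain averaging do not oscillate. We show that the answer is the product $\kappa\chi$.

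The contributions follow. Items (2) and (3) concern stationary linear algorithms (Definition 1) on unconstrained quadratic problems, with one exchange per iteration.

(1) For DCOAIGT and its averaged variant, we find exactly the step-sizes that exclude oscillating modes for all symmetric positive semidefinite weights. No upper bound on $\kappa$ is needed. Constraints are covered under a differentiability condition at the fixed point.

(2) We characterize the admissible regions (Subsection 2.3) to which the modes can be confined. In particular, the optimal oscillation-free factor is exactly $1-1/(\kappa\chi)$. The averaged variant attains it, so more storage does not help.

(3) At a fixed damping ratio $\cos\theta\in(0,1)$, more storage does help, and the optimal cost is $\Theta((\kappa\chi)^{1-\theta/\pi})$ iterations per digit. With bounded storage and message size, the cost remains $\Omega(\kappa\chi)$.

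Several tools are borrowed. The test for real modes is Duffin's overdamping argument [18]. Lower bounds based on polynomial dependence on a problem parameter appear in [19]. Transforming a stationary iteration by a conformal map is classical [20], and our finite filter has Oustaloup's form [21].

Section 2 collects preliminaries. Section 3 formulates the problem, states the theorems and proves them. Section 4 gives an example, and Section 5 concludes. Three supporting lemmas are proven in Appendix A.

## 2 Preliminaries

### 2.1 Notations

There are $M$ agents, each working with vectors in $\mathbb R^n$. Local vectors $\mathbf s_j$ are stacked into $\mathbf s\in\mathbb R^{Mn}$, and an $M\times M$ matrix acts on a stack blockwise. We write $\mathbf J=\frac1M\mathbf 1\mathbf 1^{\mathrm T}$ and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^{\mathrm T}\mathbf A\mathbf x$. The superscripts $\mathrm H$ and $\dagger$ denote the conjugate transpose and the pseudoinverse. The projection onto a closed convex set $S_0$ is $P_{S_0}$, and $S=S_0^M$. The Riemann sphere is $\hat{\mathbb C}$.

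### 2.2 Graph theory

The agents communicate over a connected undirected graph with a symmetric, nonnegative, doubly stochastic weight matrix $\mathbf W$. In one *exchange*, they multiply one or more stacks by $\mathbf W$. The eigenvalues of $\mathbf W$ on $\mathbf 1^\perp$ are called *nontrivial*.

### 2.3 Conformal maps and polynomials

A compact subset $K$ of the open unit disc is *admissible* if it is connected, has more than one point, is symmetric about the real axis, and has connected complement. Let $\Phi_K$ be the conformal map of $\hat{\mathbb C}\setminus K$ onto $\{|w|>1\}$ with $\Phi_K(\infty)=\infty$ and $\Phi_K'(\infty)>0$. By symmetry, $\Phi_K(1)$ is real and exceeds $1$.

We use the same notation for any real interval $I$, and set $|\Phi_I|=1$ on $I$. Since $\Phi_{[-1,1]}(x)=x+\sqrt{x^2-1}$,

$$\Phi_{[0,r]}(1)=\Phi_{[0,1]}(1/r)=\frac{1+\sqrt{1-r}}{1-\sqrt{1-r}},\qquad 0<r<1.\tag{1}$$

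**Lemma 1** ([22, 23])**.** Let $f$ be a real polynomial of degree at most $k$.

(a) (Bernstein–Walsh) $|f(c)|\le|\Phi_I(c)|^k\max_I|f|$ for every compact interval $I$ and every $c\in\mathbb C$.

(b) (Remez) If $|f|\le1$ on a subset of $[0,1]$ of measure at least $1-\epsilon>0$, then $\max_{[0,1]}|f|\le\big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\big)^k$.

(c) (Harnack) If $G$ is positive and harmonic on $\operatorname{Re}w>0$, then $G(t)\ge(t/t')G(t')$ for $0<t\le t'$.

## 3 Main results

### 3.1 Problem formulation

The agents solve

$$\min_{\mathbf x\in S_0}\ g(\mathbf x)=\frac1M\sum_{j=1}^Mg_j(\mathbf x).\tag{2}$$

**Assumption 1.** The set $S_0\subseteq\mathbb R^n$ is nonempty, closed and convex. Every $g_j$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

**Assumption 2.** The nontrivial eigenvalues of $\mathbf W$ lie in $[0,\rho]$, with $0\le\rho<1$.

Let $\mathbf s^*\in\mathbb R^n$ be the solution of (2), and put

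$$\kappa=\frac L\mu,\quad\chi=\frac1{1-\rho},\quad\delta=\frac1{\kappa\chi},\quad r^*=1-\delta,\quad\Lambda=\Phi_{[0,r^*]}(1)=\frac{\sqrt{\kappa\chi}+1}{\sqrt{\kappa\chi}-1}.\tag{3}$$

**Remark 1.** If a symmetric $\mathbf W$ only satisfies $\|\mathbf W-\mathbf J\|\le\rho_0<1$, then $(\mathbf W+\rho_0\mathbf I)/(1+\rho_0)$ satisfies Assumption 2 with $\chi=(1+\rho_0)/(1-\rho_0)$. This replacement needs no extra exchange.

A *quadratic instance* has $S_0=\mathbb R^n$ and $\nabla g_j(\mathbf x)=\mathbf H_j\mathbf x-\mathbf b_j$, where $\mu\mathbf I\preceq\mathbf H_j\preceq L\mathbf I$. Here $M$ and $n$ are arbitrary, and $\mathbf W$ satisfies Assumption 2. Let $\mathbf H=\operatorname{diag}(\mathbf H_1,\dots,\mathbf H_M)$. To describe disturbances of the gradients, we let $\mathbf b$ depend on the iteration $l$.

**Definition 1.** An algorithm is *stationary linear with $d$ exchanges per iteration* if, started from rest on a quadratic instance, it produces the estimates

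$$\mathbf s(l)=\sum_{k=0}^l\mathbf T_k\,\mathbf b(l-k).\tag{4}$$

Each $\mathbf T_k$ must be a finite sum of products $\varphi_0(\mathbf H)\mathbf W\varphi_1(\mathbf H)\cdots\mathbf W\varphi_i(\mathbf H)$ with $i\le d(k+1)$, where the $\varphi$'s are real functions on $[\mu,L]$. These expressions may depend on $\mu,L,\rho$, but not on the instance. The algorithm is *exact* if $\mathbf s(l)\to\mathbf 1\otimes\mathbf s^*$ on every quadratic instance with constant $\mathbf b$.

This class includes the unconstrained forms of the methods in [2–7, 13]. It also allows constant momentum, unlimited storage, proximal steps and exact local minimization.

**Definition 2.** An algorithm with $d=1$ *stores $m$ vectors and sends $p$ vectors* if, on quadratic instances, it has the form

$$\mathbf y(l)=\mathcal C\begin{pmatrix}\mathbf x(l)\\ \mathbf b(l)\end{pmatrix},\qquad\begin{pmatrix}\mathbf x(l+1)\\ \mathbf s(l)\end{pmatrix}=\mathcal A\begin{pmatrix}\mathbf x(l)\\ \mathbf b(l)\end{pmatrix}+\mathcal B\,(\mathbf I_p\otimes\mathbf W)\,\mathbf y(l).\tag{5}$$

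Here $\mathbf x$ consists of $m$ stacks, $\mathbf y$ consists of $p$ stacks, and each block of $\mathcal A,\mathcal B,\mathcal C$ is a fixed real function of $\mathbf H$.

**Definition 3.** The transfer function of (4) is $\mathbf T(z)=\sum_k\mathbf T_kz^{-k}$. If it is rational, its poles are the *modes*. In general, an algorithm *has its modes in $K$* if, on every quadratic instance, the series converges for large $|z|$ and extends holomorphically to $\hat{\mathbb C}\setminus K$. An exact algorithm is *oscillation-free with factor $r<1$* if it has its modes in $[0,r]$.

If the modes lie in $\{|z|\le r\}$ with $r<1$, exactness means $\mathbf T(1)\mathbf b=\mathbf 1\otimes\mathbf s^*$. The factor $r$ corresponds to $\ln10/\ln(1/r)$ iterations per digit. The next lemma explains the term oscillation-free.

**Lemma 2.** Consider an exact algorithm of the form (5) on a quadratic instance. Its modes lie in $[0,1)$ if and only if, for every eventually constant $\mathbf b(l)$, each coordinate of the error changes sign only finitely often.

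*Proof.* See Appendix A.

### 3.2 Distributed algorithms and main theorems

Algorithm 1 contains both iterations of [13]. The choice $\mathbf Y=\mathbf I$ is DCOAIGT, and $\mathbf Y=\mathbf W$ is its averaged variant. The stack of local gradients is $\nabla\mathbf G$.

---

**Algorithm 1** Implicit gradient tracking with indirect projection [13].

I: **Input:** $\alpha,\beta>0$ and $\mathbf Y\in\{\mathbf I,\mathbf W\}$.

II: **Initialize:** any $\mathbf u(0)$, with $\mathbf v(0)=\mathbf 0$ and $\mathbf s(0)=P_S(\mathbf Y\mathbf u(0))$.

III: **Iterate:**

$$\mathbf u(l+1)=\mathbf s(l)-\alpha\nabla\mathbf G(\mathbf s(l))-\mathbf v(l),\tag{6a}$$

$$\mathbf v(l+1)=\mathbf v(l)+\beta(\mathbf I-\mathbf W)\mathbf u(l+1),\tag{6b}$$

$$\mathbf s(l+1)=P_S(\mathbf Y\mathbf u(l+1)).\tag{6c}$$

---

Both variants store two vectors and send one, because (6c) can reuse the product $\mathbf W\mathbf u(l+1)$ from (6b). The fixed point is

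$$\mathbf u_j=\mathbf u^*:=\mathbf s^*-\alpha\nabla g(\mathbf s^*),\qquad\mathbf v_j=\mathbf v_j^*:=\alpha(\nabla g(\mathbf s^*)-\nabla g_j(\mathbf s^*)).$$

Call problem (2) *regular* if every $\nabla g_j$ is differentiable at $\mathbf s^*$ and $P_{S_0}$ is differentiable at $\mathbf u^*$. For $\alpha\le1/L$, put $r_\beta=1-\beta/\chi$ and

$$\bar\beta=\begin{cases}(1-\sqrt{1-\alpha\mu})^2,&\mathbf Y=\mathbf I,\\ \alpha\mu,&\mathbf Y=\mathbf W.\end{cases}$$

In both cases $\bar\beta\le\alpha\mu$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(i) If $\alpha\le1/L$ and $\beta\le\alpha\mu$, then $\|\mathbf s_j(l)-\mathbf s^*\|=O(r_\beta^{l/2})$ for every $j$.

(ii) Suppose also that $\beta\le\bar\beta$ and that the problem is regular. Then the linearization of (6) at the fixed point, in the variables $(\mathbf u,\mathbf v)$ with $\mathbf J\mathbf v=\mathbf 0$, has all its eigenvalues in $[0,r_\beta]$. Moreover, $\limsup_l\|\mathbf s_j(l)-\mathbf s^*\|^{1/l}\le r_\beta$.

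(iii) If $\alpha>1/L$, or if $\alpha\le1/L$ and $\beta>\bar\beta$, then for some $\rho<1$ a two-agent quadratic instance has a mode outside $[0,1)$.

*Proof.* See Subsection 3.3.

Part (i) follows the analysis in [6, 7] and is included for completeness. Parts (ii) and (iii) are the new statements.

To move the modes elsewhere, we replace the one-step memory of Algorithm 1 by a filter. Let $\mathcal F$ be the map $(\mathbf s(l),\mathbf v(l))\mapsto(\mathbf s(l+1),\mathbf v(l+1))$ for $S_0=\mathbb R^n$, $\mathbf Y=\mathbf W$, $\alpha=1/L$ and $\beta=1/\kappa$.

---

**Algorithm 2** Filtered iteration.

I: **Input:** a real filter $D(z)=\sum_{k\ge1}D_kz^{-k}$ with $D(1)=1$.

II: **Initialize:** $\mathbf X(0)=\mathbf 0$, where $\mathbf X=(\mathbf s,\mathbf v)$.

III: **Iterate:** evaluate $\mathcal F(\mathbf X(l))$ and, reusing the earlier evaluations, set

$$\mathbf X(l+1)=\sum_{k=0}^{l}D_{k+1}\,\mathcal F(\mathbf X(l-k)).\tag{7}$$

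---

Algorithm 2 evaluates one gradient and sends one vector per iteration. If $D$ is rational of degree $N+1$, a state-space realization of the filter stores $2N+2$ vectors.

**Theorem 2.** Let $K$ be admissible and let $d\ge1$ be an integer. An exact stationary linear algorithm with $d$ exchanges per iteration and modes in $K$ exists if and only if

$$\Phi_K(1)\le\Lambda^d.\tag{8}$$

No limit is placed here on storage or local computation.

*Proof.* See Subsection 3.4.

Taking $K=[0,r]$ and using (1) and Theorem 1 gives the following answer.

**Corollary 1.** An oscillation-free stationary linear algorithm with $d$ exchanges per iteration and factor $r\in(0,1)$ exists if and only if

$$r\ge r_d:=1-\tanh^2\!\big(d\operatorname{artanh}\sqrt\delta\big).\tag{9}$$

For $d=1$, the optimal factor is $1-1/(\kappa\chi)$. Algorithm 1 attains it with $\mathbf Y=\mathbf W$, $\alpha=1/L$ and $\beta=\mu/L$.

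Dual gradient ascent has the same factor on quadratic instances, but it solves a local minimization problem at each step. Algorithm 1 needs only one gradient.

Next we allow some oscillation. The modes with modulus at most $r$ and damping ratio at least $\cos\theta$ form the set

$$K_{\theta,r}=\{0\}\cup\{\mathrm e^{-w}:|\arg w|\le\theta,\ \operatorname{Re}w\ge\ln(1/r)\}.$$

The quantity $(1-r)\kappa\chi$ measures the gain over the best oscillation-free algorithm.

**Theorem 3.** Let $0<\theta<\pi/2$ and $d=1$.

(i) Every exact stationary linear algorithm with modes in $K_{\theta,r}$, where $0<r<1$, satisfies

$$(1-r)\kappa\chi\le81\,(\kappa\chi)^{\theta/\pi}.\tag{10}$$

(ii) If it stores $m$ vectors and sends $p$ vectors, then also

$$(1-r)\kappa\chi\le8m^2\,(45^p/\cos\theta)^{4m}.\tag{11}$$

(iii) For every $\eta\in(0,1]$, there is a rational filter for which Algorithm 2 is exact, stores at most $2+2\eta^{-1}\ln(\kappa\chi)$ vectors, and has its modes in $K_{\theta,r}$ with

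$$(1-r)\kappa\chi\ge\frac{\cos\theta}{14}\,(\kappa\chi)^{\theta/\pi-\eta/\pi^2}.\tag{12}$$

*Proof.* See Subsection 3.5.

**Remark 2.** Fix $\theta$ and let $\kappa\chi\to\infty$. With $\eta=1/\ln(\kappa\chi)$, bound (12) matches (10) up to a constant. The optimal cost is therefore $\Theta((\kappa\chi)^{1-\theta/\pi})$ iterations per digit. For example, the damping ratio $1/\sqrt2$ costs $\Theta((\kappa\chi)^{3/4})$. For fixed $p$ and $0<\nu<\theta/\pi$, (11) and (12) show that $\Theta(\log(\kappa\chi))$ stored vectors are necessary and sufficient for the gain $(\kappa\chi)^\nu$.

**Remark 3.** Consider a family of exact algorithms (5) with bounded $m$ and $p$ that needs $o(\kappa\chi)$ iterations per digit. By (11), its worst-case damping ratio tends to zero. This applies to NIDS as $\min\{\kappa,\chi\}\to\infty$, although NIDS has no explicit momentum term.

**Remark 4.** The lower bounds concern the location of the modes. They do not bound the amplitude of an oscillation in a particular run. They also do not cover nonlinear algorithms, general time-varying coefficients, or algorithms tuned to the whole spectrum of one given $\mathbf W$.

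### 3.3 Convergence analysis of Algorithm 1

Let $\gamma=1-\alpha\mu$, $\mathbf C=\beta(\mathbf I-\mathbf W)$ and $\mathbf R=\mathbf I-\mathbf C$. Under the step-size conditions of Theorem 1(i), we have $0<\gamma\le1-\beta\le r_\beta$ and $\mathbf R\succeq\gamma\mathbf I$.

**Proof of Theorem 1.** (i) Put $\mathbf e=\mathbf u-\mathbf 1\otimes\mathbf u^*$ and $\tilde{\mathbf v}=\mathbf v-\mathbf v^*$, and mark the next iterate by $+$. The gradient step is $\gamma$-Lipschitz, the projection is nonexpansive, and $\|\mathbf Y\|\le1$. Hence (6a) gives $\|\mathbf e^++\tilde{\mathbf v}\|\le\gamma\|\mathbf e\|$.

By (6b), $\tilde{\mathbf v}^+=\tilde{\mathbf v}+\mathbf C\mathbf e^+$, and $\tilde{\mathbf v}$ stays in the range of $\mathbf C$. Expanding the squares,

$$\begin{aligned}\|\mathbf e^+\|_{\mathbf R}^2+\|\tilde{\mathbf v}^+\|_{\mathbf C^\dagger}^2&=\|\mathbf e^++\tilde{\mathbf v}\|^2+\|\tilde{\mathbf v}\|_{\mathbf C^\dagger}^2-\|\tilde{\mathbf v}\|^2\\&\le\gamma\|\mathbf e\|_{\mathbf R}^2+r_\beta\|\tilde{\mathbf v}\|_{\mathbf C^\dagger}^2.\end{aligned}$$

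Since $\gamma\le r_\beta$ and $\|\mathbf s_j-\mathbf s^*\|\le\|\mathbf e\|$, part (i) follows.

(ii) Let $\mathbf H_j=\nabla^2g_j(\mathbf s^*)$ and $\mathbf Q=\mathbf I-\alpha\mathbf H$, so that $\mathbf 0\preceq\mathbf Q\preceq\gamma\mathbf I$. The projection is the gradient of a convex 1-smooth function. Its derivative $\mathbf P_0$ at $\mathbf u^*$ is therefore symmetric, with $\mathbf 0\preceq\mathbf P_0\preceq\mathbf I$.

Put $\mathbf Z=(\mathbf I_M\otimes\mathbf P_0)\mathbf Y$. All agents project the same point onto the same set, so $\mathbf Z$ is symmetric, commutes with $\mathbf W$ and $\mathbf J$, and satisfies $\mathbf 0\preceq\mathbf Z\preceq\mathbf Y$.

An eigenvector $(\mathbf u,\mathbf v)$ with eigenvalue $z$ and $\mathbf J\mathbf v=\mathbf 0$ satisfies $z\mathbf u=\mathbf Q\mathbf Z\mathbf u-\mathbf v$ and $(z-1)\mathbf v=z\mathbf C\mathbf u$. Thus $\mathbf u\ne\mathbf 0$, and

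$$z(z\mathbf I-\mathbf R)\mathbf u=(z-1)\mathbf Q\mathbf Z\mathbf u,\qquad z\mathbf J\mathbf u=\mathbf J\mathbf Q\mathbf Z\mathbf u.\tag{13}$$

We first show that $z$ is real and nonnegative. If $\mathbf Z\mathbf u=\mathbf 0$, then $z$ is zero or an eigenvalue of $\mathbf R$. Otherwise normalize $\mathbf u^{\mathrm H}\mathbf Z\mathbf u=1$, and put $\omega=\mathbf u^{\mathrm H}\mathbf Z\mathbf W\mathbf u\ge0$ and $B=\mathbf u^{\mathrm H}\mathbf Z\mathbf Q\mathbf Z\mathbf u\ge0$. By (13), $z$ is a root of

$$f(t)=t^2-(1-\beta+\beta\omega)t+(1-t)B.$$

We have $B\le\gamma\,\mathbf u^{\mathrm H}\mathbf Z\mathbf Y\mathbf u$. For $\mathbf Y=\mathbf W$, this gives

$$f(1-\beta)\le\beta\omega(\beta-\alpha\mu)\le0.$$

For $\mathbf Y=\mathbf I$, it gives

$$f(\sqrt\gamma)\le\sqrt\gamma\,\big[\beta-(1-\sqrt\gamma)^2\big]\le0.$$

In both cases the roots of $f$ are real. They are nonnegative because $f(t)>0$ for $t<0$.

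Now suppose that $z>r_\beta$, and put $\mathbf y=\mathbf Q\mathbf Z\mathbf u$. Then (13) gives $\mathbf u=\boldsymbol\Gamma\mathbf y$, where

$$\boldsymbol\Gamma=\frac1z\mathbf J+\frac{z-1}{z}(z\mathbf I-\mathbf R)^{-1}(\mathbf I-\mathbf J).$$

The inverse is taken on the range of $\mathbf I-\mathbf J$, where $\mathbf R\preceq r_\beta\mathbf I$. The matrix $\boldsymbol\Gamma$ is symmetric, commutes with $\mathbf Z$, and satisfies $\boldsymbol\Gamma\preceq z^{-1}\mathbf I$. Using $\mathbf Q^2\preceq\gamma\mathbf Q$, we obtain

$$\|\mathbf y\|^2\le\gamma\,\mathbf y^{\mathrm H}\mathbf Z\mathbf u=\gamma\,\mathbf y^{\mathrm H}\mathbf Z\boldsymbol\Gamma\mathbf y\le\frac\gamma z\|\mathbf y\|^2.$$

As $z>\gamma$, this forces $\mathbf y=\mathbf 0$ and $\mathbf u=\mathbf 0$, a contradiction. Hence $z\in[0,r_\beta]$.

For any $\epsilon>0$, choose a norm in which the Jacobian has norm at most $r_\beta+\epsilon$. By (i) and differentiability, the error eventually contracts by $r_\beta+2\epsilon$ in this norm. This proves the last claim of (ii).

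(iii) Take $M=2$, $n=1$, $\mathbf H=h\mathbf I$ and $\mathbf W=\lambda\mathbf I+(1-\lambda)\mathbf J$ with $0\le\lambda<1$. On the consensus direction the transfer function is $\alpha/(z-1+\alpha h)$. If $\alpha>1/L$, its pole is negative for $h=L$.

On the disagreement direction the transfer function is

$$\frac{\alpha y\,(z-1)}{z^2-[1-\beta+\beta\lambda+(1-\alpha h)y]\,z+(1-\alpha h)y},\tag{14}$$

where $y=1$ for $\mathbf Y=\mathbf I$ and $y=\lambda$ for $\mathbf Y=\mathbf W$. There is no cancellation when $y\ne0$. For $\alpha\le1/L$ and $h=\mu$, both poles are real and nonnegative only if

$$1-\beta+\beta\lambda+\gamma y-2\sqrt{\gamma y}\ge0.$$

For $\mathbf Y=\mathbf I$ and $\lambda=0$, this says $\beta\le\bar\beta$. For $\mathbf Y=\mathbf W$ and $\beta>\alpha\mu$, we have $\beta+\gamma>1$. Taking $\lambda=\gamma/(\beta+\gamma)^2\in(0,1)$ makes the left side equal to $\beta[(\beta+\gamma)^{-1}-1]<0$. ∎

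**Remark 5.** The best oscillation-free tuning of the original DCOAIGT has $1-r=\Theta(1/(\kappa^2\chi))$. To see this, take $h=L$, $\lambda=\rho$ and $y=1$ in (14). The poles $z_1\ge z_2$ satisfy $(1-z_1)(1-z_2)=\beta/\chi$ and $z_2\le\sqrt{1-\alpha L}\le1-\alpha L/2$. Since $\beta\le\bar\beta\le(\alpha\mu)^2$, we get $1-z_1\le2/(\kappa^2\chi)$. Conversely, $\bar\beta\ge1/(4\kappa^2)$ at $\alpha=1/L$. Averaging before projecting thus gains a factor of order $\kappa$.

### 3.4 Analysis of the attainable regions

The lower bounds use one family of two-agent instances. The network weight and the orientation of the Hessians vary together, so that in a suitable basis $\mathbf H$ is constant and $\mathbf W$ is affine in the parameter.

**Lemma 3.** For each $c\in(0,1)$, there is a quadratic instance with $M=n=2$ and independent stacks $\mathbf f_1,\mathbf f_2$ whose span is invariant under $\mathbf H$ and $\mathbf W$. In this basis,

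$$\mathbf H=\begin{pmatrix}L&0\\0&\mu\end{pmatrix},\qquad\mathbf W=\begin{pmatrix}1-c/\chi&c/\chi\\1-c&c\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}1\\1\end{pmatrix},\tag{15}$$

and

$$\mathbf 1\otimes\mathbf s^*=\frac{1-c\rho}{L(1-cr^*)}\,\mathbf b.\tag{16}$$

*Proof.* Let $\mathbf W=c\rho\,\mathbf I+(1-c\rho)\mathbf J$. Choose $\phi\in(0,\pi/2)$ with $\cos^2\phi=(1-c)/(1-c\rho)$, and put

$$\mathbf a_{1,2}=(\cos\phi,\pm\sin\phi)^{\mathrm T},\qquad\mathbf H_j=\mu\mathbf I+(L-\mu)\mathbf a_j\mathbf a_j^{\mathrm T},\qquad\mathbf b_j=(1,0)^{\mathrm T}.$$

Let $\mathbf f_1$ be the stack of the vectors $\cos\phi\,\mathbf a_j$, and let $\mathbf f_2=\mathbf b-\mathbf f_1$. Then

$$\mathbf H\mathbf f_1=L\mathbf f_1,\quad\mathbf H\mathbf f_2=\mu\mathbf f_2,\quad\mathbf J\mathbf f_1=\cos^2\!\phi\ \mathbf b,\quad\mathbf J\mathbf f_2=\sin^2\!\phi\ \mathbf b.$$

Since $(1-c\rho)\sin^2\phi=c/\chi$, this gives (15). The average Hessian maps $\mathbf b_j$ to $(L\cos^2\phi+\mu\sin^2\phi)\mathbf b_j$, which gives (16). ∎

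Because $\kappa>1$, we have $\rho<r^*$. The scalar in (16) therefore has a pole at $c=1/r^*$.

**Lemma 4.** Let $t_k$ be real polynomials with $\deg t_k\le d(k+1)$. Suppose that $\limsup_k|t_k(c)|^{1/k}\le1$ for every $c\in(0,1)$. Then, for $w>1$, the series $\sum_kt_k(c)w^{-k}$ is holomorphic in the elliptical domain $\{c:|\Phi_{[0,1]}(c)|^d<w\}$.

*Proof.* See Appendix A.

**Proof of Theorem 2.** *Necessity.* Run the algorithm on the instances of Lemma 3, and let $\tau_k(c)$ be the $\mathbf f_1$-coordinate of $\mathbf T_k\mathbf b$. By (15) and Definition 1, $\tau_k$ is a real polynomial of degree at most $d(k+1)$. For each $c\in(0,1)$, the function $\tau(z,c)=\sum_k\tau_k(c)z^{-k}$ extends holomorphically to $\hat{\mathbb C}\setminus K$. Exactness gives

$$\tau(1,c)=\frac{1-c\rho}{L(1-cr^*)}.\tag{17}$$

Expand

$$\tau(\Phi_K^{-1}(w),c)=\sum_{k\ge0}t_k(c)w^{-k},\qquad|w|>1.$$

Since $1/\Phi_K^{-1}(w)=O(1/w)$ at infinity, $t_k$ is a real linear combination of $\tau_0,\dots,\tau_k$ with coefficients independent of $c$. Convergence for all $|w|>1$ gives $\limsup_k|t_k(c)|^{1/k}\le1$.

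Apply Lemma 4 with $w=\Phi_K(1)$. The right side of (17) then extends holomorphically to $\{|\Phi_{[0,1]}(c)|^d<\Phi_K(1)\}$, so its pole $1/r^*$ lies outside this domain. By (1), this is (8).

*Sufficiency.* On a quadratic instance, $\mathcal F(\mathbf X)=\mathbf A\mathbf X+\mathbf B\mathbf b$, and its values stay in the subspace $\mathbf J\mathbf v=\mathbf 0$. On that subspace, $\mathbf A$ and the matrix of Theorem 1(ii) are products of the same two square matrices in opposite orders. Hence the eigenvalues of $\mathbf A$ lie in $[0,r^*]$.

Let $C_d$ be the Chebyshev polynomial of degree $d$. Define

$$\sum_{i=0}^d\pi_it^i=\frac{1+C_d(2t/r^*-1)}{1+C_d(2/r^*-1)},\qquad\mathcal F_d=\sum_{i=0}^d\pi_i\mathcal F^i,$$

where $\mathcal F^i$ is the $i$-fold composition with $\mathbf b$ held fixed. In particular, $\mathcal F_1=\mathcal F$.

The map $\mathcal F_d$ uses $d$ exchanges. It fixes the fixed point of $\mathcal F$, because $\sum_i\pi_i=1$. Its eigenvalues lie between $0$ and $2/(1+C_d(2/r^*-1))=r_d$, and $\Phi_{[0,r_d]}(1)=\Lambda^d$. Iterating $\mathcal F_d$ is therefore an exact algorithm with modes in $[0,r_d]$. Call its transfer function $\mathbf T_*$.

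If (7) is run with $\mathcal F_d$, the delay $1/z$ is replaced by $D(z)$. The transfer function becomes

$$\mathbf T(z)=\mathbf T_*(1/D(z)).\tag{18}$$

Under (8), choose

$$\frac1{D(z)}=\Phi_{[0,r_d]}^{-1}\Big(\frac{\Lambda^d}{\Phi_K(1)}\,\Phi_K(z)\Big).$$

The right side maps $\hat{\mathbb C}\setminus K$ into $\hat{\mathbb C}\setminus[0,r_d]$, fixes $1$ and $\infty$, and commutes with conjugation. Thus $D$ is a valid filter, $\mathbf T$ is holomorphic outside $K$, and $\mathbf T(1)=\mathbf T_*(1)$. The $k$-th coefficient of (18) is a linear combination of the coefficients of $\mathbf T_*$ up to order $k$, so Definition 1 is satisfied. ∎

### 3.5 Analysis of damping and storage

The storage bound rests on a fact about polynomials whose roots stay in a sector.

**Lemma 5.** Let $0<\delta\le1/2$, $\sigma>0$ and $0\le\theta<\pi/2$. Let $e_0=1,e_1,\dots,e_q$ be real polynomials in $h$ of degree at most $p$, with $e_q(0)=0$. Suppose that for every $h\in[\delta,1]$,

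$$\sum_{k=0}^qe_k(h)x^{q-k}=\prod_{i=1}^q(x+\xi_i),\qquad|\arg\xi_i|\le\theta,\quad\sigma\le|\xi_i|\le2.$$

Then $\sigma/\delta\le2q^2(45^p/\cos\theta)^{2q}$.

*Proof.* See Appendix A.

**Proof of Theorem 3.** Bounds (10) and (11) are trivial when $\delta>1/2$, so in (i) and (ii) assume $\delta\le1/2$. Put $\sigma=1-r$.

If $z=\mathrm e^{-x-\mathrm iy}$ with $x>0$, then

$$\tan|\arg(1-z)|=\frac{|\sin y|}{\mathrm e^x-\cos y}\le\frac{|y|}{x}.$$

Hence $K_{\theta,r}$ is contained in the convex admissible set

$$K'=\{z:|z|\le r,\ |\arg(1-z)|\le\theta\}.$$

(i) The function $G=\ln|\Phi_{K'}|$ is positive and harmonic on $\mathbb C\setminus K'$. The maximum principle for $z/\Phi_{K'}(z)$ on $|z|\ge1$ gives $G(2)\ge\ln2$.

Let $\vartheta=\pi/(2\pi-2\theta)$. Apply Lemma 1(c) first to $G(r+w)$ and then to $G(1+w^{1/\vartheta})$. This gives

$$G(1)\ge\tfrac12G(1+\sigma)\ge\tfrac12\sigma^\vartheta G(2)\ge\tfrac13\sigma^\vartheta.$$

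By Theorem 2, $G(1)\le\ln\Lambda=2\operatorname{artanh}\sqrt\delta\le3\sqrt\delta$. Therefore $\sigma\le(9\sqrt\delta)^{1/\vartheta}\le81\,\delta^{1-\theta/\pi}$, which is (10).

(ii) Restrict (5) to the invariant plane of Lemma 3. We obtain a system with $2m$ scalar states whose matrices are affine in $c$. The coefficient of $c$ in the matrix $\mathbf W$ of (15) has rank one, so the coefficient of $c$ in the state matrix has rank at most $p$. The characteristic polynomial is thus monic of degree $2m$ in $z$ and has degree at most $p$ in $c$.

Write $\tau(z,c)=U(z,c)/P(z,c)$ in lowest terms in $\mathbb R[z,c]$. Since $P$ divides the characteristic polynomial, it can be taken monic in $z$, with degree $q\le2m$ in $z$ and at most $p$ in $c$.

Coprime polynomials in two variables have finitely many common zeros. For all but finitely many $c\in(0,1)$, the roots of $P(\cdot,c)$ are therefore modes and lie in $K'$. By continuity of the roots, they lie in $K'$ for all $c\in[0,1]$.

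Equation (17) gives the polynomial identity

$$L(1-cr^*)\,U(1,c)=(1-c\rho)\,P(1,c).$$

Hence $P(1,1/r^*)=0$. Substitute $h=1-cr^*$ and write $P(1+x,c)=\sum_ke_k(h)x^{q-k}$. The hypotheses of Lemma 5 hold, with $\xi_i$ equal to one minus the roots of $P(\cdot,c)$. Since $q\le2m$, (11) follows.

(iii) Set

$$a=\frac{\theta}{\pi-\theta+\frac\eta2\cot\frac\theta2}\in(0,1),\qquad N=\Big\lfloor\frac{\ln(\kappa\chi)}{(1+a)\eta}\Big\rfloor,\qquad\varepsilon=\delta\,\mathrm e^{aN\eta},\qquad t_i=\varepsilon\,\mathrm e^{i\eta}.$$

The intervals $[t_i,t_i\mathrm e^{a\eta}]$ with $0\le i<N$ are disjoint and lie in $[\varepsilon,1]$. Let $E$ be their union. Define

$$\Pi(x)=\prod_{i=0}^{N-1}\frac{1+x/t_i}{1+x/(t_i\mathrm e^{a\eta})},\qquad D(z)=1-\frac{x\,\Pi(x)}{\Pi(1)},\qquad x=1-\frac1z.$$

Then $D$ is real and rational of degree $N+1$, with $D(\infty)=0$ and $D(1)=1$. Its poles lie in $[0,1)$. Algorithm 2 stores $2N+2$ vectors, which is within the stated bound.

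By (18) with $d=1$, every mode satisfies $1/D(z)\in[0,r^*]$. So at a nonzero mode,

$$x\Pi(x)/\Pi(1)\ \text{ is infinite, or real and less than }-\delta.\tag{19}$$

We locate such $x$ with the formula

$$\ln\Pi(x)=\int_E\frac{x}{x+t}\,\frac{\mathrm dt}{t}.\tag{20}$$

*The argument of $x$.* Suppose that $\phi=\arg x\in[0,\pi-\theta)$. As a function of $\ln t$,

$$\operatorname{Im}\frac{x}{x+t}=\frac{\sin\phi}{2\cosh\ln(t/|x|)+2\cos\phi}$$

is nonnegative and unimodal, with integral $\phi$ and maximum $\frac12\tan\frac\phi2$. Its sum over any grid of spacing $\eta$ is at most $\phi/\eta+\frac12\tan\frac\phi2$. Integrating over the grid shifts in $[0,a\eta]$ gives

$$0\le\operatorname{Im}\ln\Pi(x)\le a\Big(\phi+\frac\eta2\tan\frac\phi2\Big)\le\theta.$$

Thus $x\Pi(x)$ is finite with argument in $[0,\pi)$, and (19) fails. By conjugate symmetry, every nonzero mode has $|\arg(-x)|\le\theta$.

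*The modulus of $x$.* If $|x|\le\varepsilon/4$, then (20) gives

$$|\ln\Pi(x)|\le\int_\varepsilon^\infty\frac{|x|\,\mathrm dt}{t(t-|x|)}\le\ln\frac43.$$

It also gives

$$\ln\Pi(1)\ge aN\eta-\int_0^1\frac{\mathrm dt}{1+t}=aN\eta-\ln2.$$

Hence $|x\Pi(x)/\Pi(1)|\le\frac23\delta$, and (19) fails again.

Every nonzero mode is therefore $z=1/(1+w)$ with $|\arg w|\le\theta$ and $|w|>\varepsilon/4$. The number $-\ln z=\int_0^1(t+1/w)^{-1}\mathrm dt$ lies in the same sector as $w$. Also,

$$|z|\le\Big(1+\frac\varepsilon4\cos\theta\Big)^{-1}\le r:=1-\frac\varepsilon5\cos\theta.$$

So the modes lie in $K_{\theta,r}$, and $D(1)=1$ gives exactness. Finally,

$$(1-r)\kappa\chi=\frac{\cos\theta}5\,\mathrm e^{aN\eta}\ge\frac{\cos\theta}{5\mathrm e}(\kappa\chi)^{a/(1+a)}.$$

Since $\theta\cot\frac\theta2\le2$, we have

$$\frac a{1+a}=\frac{\theta}{\pi+\frac\eta2\cot\frac\theta2}\ge\frac\theta\pi-\frac\eta{\pi^2}.$$

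This proves (12). ∎

## 4 An example

The numbers in this section come from formula (14); no simulation is involved. Take the ten-agent ring of [13], with self-weights changed to $1/2$ and neighbor weights to $1/4$. Its eigenvalues are $\cos^2(\pi k/10)$, so $\rho\approx0.9045$ and $\chi\approx10.47$. Let $\kappa=10$ and $\alpha=1/L$.

First take $\beta=1$, the value used in [13], and $\mathbf H=\mu\mathbf I$. DCOAIGT has the modes $0.45\pm0.835\,\mathrm i$ at $\lambda=0$, with damping ratio about $0.05$. The averaged variant has the modes $0.859\pm0.275\,\mathrm i$ at $\lambda=\rho$, with damping ratio about $0.3$. Averaging alone therefore does not remove the oscillating modes.

Table 1 shows the result of lowering $\beta$ to $\bar\beta$. Both factors are attained at $\mathbf H=L\mathbf I$.

**Table 1** Oscillation-free tunings for $\kappa=10$ on the ten-agent ring.

| Variant | $\bar\beta$ | Factor | Iterations per digit |
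|---|---|---|---|
| DCOAIGT ($\mathbf Y=\mathbf I$) | $0.00263$ | $0.99975$ | about $9200$ |
| Averaged ($\mathbf Y=\mathbf W$) | $0.1$ | $0.99045$ | about $240$ |

## 5 Conclusion

For stationary linear algorithms with one exchange per iteration, the optimal oscillation-free factor on quadratic instances is $1-1/(\kappa\chi)$. The averaged variant of DCOAIGT attains it with two stored vectors, and its linearization keeps real nonnegative eigenvalues on regular constrained problems. A fixed damping ratio $\cos\theta$ permits $\Theta((\kappa\chi)^{1-\theta/\pi})$ iterations per digit. With bounded message size, any polynomial gain at that damping ratio requires at least logarithmic storage.

Three points remain open. Algorithm 2 has been analyzed only on unconstrained quadratic problems. Without regularity, the factor proven for the optimally tuned Algorithm 1 is $\sqrt{r^*}$. At the endpoint exponent $\theta/\pi$, the required storage is determined only between the orders $\log(\kappa\chi)$ and $\log^2(\kappa\chi)$.

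## Appendix A

**Proof of Lemma 2.** Exactness gives $\mathbf T_k\to\mathbf 0$, so all modes lie in the open unit disc.

Suppose that they lie in $[0,1)$. For an eventually constant input, each error coordinate is eventually a finite linear combination of terms $l^kz^l$ with $0<z<1$. Such a sum either vanishes or eventually has the sign of its dominant term.

Conversely, let an entry of $\mathbf T$ have a pole $\zeta\notin[0,1)$. Write this entry in lowest terms as $f_1(1/z)/f_2(1/z)$ with real polynomials, and let $f_0$ be the real minimal polynomial of $1/\zeta$. Feed the coefficients of $f_2/f_0$ into the corresponding coordinate of $\mathbf b(l)$, and keep the other coordinates zero.

This input is eventually zero, so the limiting solution is zero. The output has generating function $f_1/f_0$, and is therefore eventually a nonzero sequence of the form $\operatorname{Re}(C\zeta^l)$. Since $\zeta$ is negative or nonreal, it changes sign infinitely often. ∎

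**Proof of Lemma 4.** Fix $\epsilon\in(0,1)$. The measurable sets

$$E_A=\{c\in(0,1):|t_k(c)|\le A(1+\epsilon)^k\text{ for all }k\}$$

increase to $(0,1)$ as $A\to\infty$. One of them has measure at least $1-\epsilon$. Lemma 1(b) then gives

$$\max_{[0,1]}|t_k|\le A(1+\epsilon)^k\Big(\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}\Big)^{d(k+1)}.$$

As $\epsilon$ is arbitrary, $\limsup_k(\max_{[0,1]}|t_k|)^{1/k}\le1$. By Lemma 1(a), the series converges uniformly on compact subsets of the stated domain. ∎

**Proof of Lemma 5.** *Step 1: inequalities on $[\delta,1]$.* A monic real polynomial with all roots in the open left half-plane has positive coefficients. Hence every $e_k$ is positive on $[\delta,1]$. On this interval,

$$e_1\le2q,\qquad\sigma e_{q-1}\le qe_q,\qquad\cos^2\!\theta\ e_{k-1}e_{k+1}\le e_k^2\quad(0<k<q).\tag{A1}$$

The first two follow from $e_1=\sum_i\xi_i$ and $e_{q-1}/e_q=\sum_i1/\xi_i$.

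The third is the sector form of Newton's inequality [24], whose proof we recall. Put $E_k=e_k/\binom qk$. The sector $\{x\ne0:|\arg(-x)|\le\theta\}$ is convex and invariant under inversion. Differentiation therefore keeps the roots in it by the Gauss–Lucas theorem, and so does reversal of the coefficients.

Differentiate $q-k-1$ times, reverse the coefficients, and differentiate $k-1$ more times. The result is a positive multiple of $E_{k+1}x^2+2E_kx+E_{k-1}$. Its roots are real or conjugate and lie in the sector, so $E_k^2\ge\cos^2\!\theta\,E_{k-1}E_{k+1}$. Log-concavity of the binomial coefficients gives the third inequality in (A1).

*Step 2: passage to piecewise power functions.* For a nonzero polynomial $f(h)=A\prod_i(h-\omega_i)$, define

$$\hat f(t)=|A|\prod_i\max\{t,|\omega_i|\}.$$

This operation is multiplicative. By Jensen's formula, $\hat f(t)\le\max_{|h|=t}|f(h)|$.

We claim that if nonzero real polynomials $f_1,f_2$ have degree at most $k$ and $|f_1|\le|f_2|$ on $[\delta,1]$, then

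$$\hat f_1\le45^k\hat f_2\quad\text{on }[\delta,1].\tag{A2}$$

Given $t\in[\delta,1]$, put $t_0=\min\{t,1/2\}$ and $I=[t_0,2t_0]\subseteq[\delta,1]$. The affine map of $I$ onto $[-1,1]$ takes the circle $|h|=t$ into the disc of radius $7$. Hence $|\Phi_I|<15$ on that circle. Also, $|h-\omega|\le3\max\{t,|\omega|\}$ for $h\in I$. Lemma 1(a) now gives

$$\hat f_1(t)\le15^k\max_I|f_1|\le15^k\max_I|f_2|\le45^k\hat f_2(t),$$

which proves (A2).

*Step 3: a monotone quantity.* Put $\Omega=45^{2p}/\cos^2\theta$ and

$$F_k(t)=\Omega^{-k}\,\frac{\hat e_k(t)}{t\,\hat e_{k-1}(t)},\qquad1\le k\le q.$$

These functions are continuous. By (A1) and (A2), $F_1\ge F_2\ge\dots\ge F_q$ on $[\delta,1]$, and

$$F_1(1)\le2q\,45^p\,\Omega^{-1},\qquad F_q(\delta)\ge\frac{\sigma}{q\delta}\,45^{-p}\,\Omega^{-q}.\tag{A3}$$

Let $k(t)$ be the least $k$ for which $e_k$ has a zero in $|h|\le t$. Since $e_0=1$ and $e_q(0)=0$, we have $1\le k(t)\le q$. Moreover, $k(t)$ is nonincreasing.

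On an interval where $k(t)=k$, the function $\hat e_{k-1}$ is constant and $\hat e_k(t)/t$ is nondecreasing. So $F_k$ is nondecreasing there. When $k(t)$ drops, the ordering of the $F_k$ shows that $F_{k(t)}(t)$ cannot decrease. Therefore

$$F_q(\delta)\le F_{k(\delta)}(\delta)\le F_{k(1)}(1)\le F_1(1).$$

With (A3), this yields $\sigma/\delta\le2q^2\,45^{2p}\,\Omega^{q-1}\le2q^2\Omega^q$, as required. ∎
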